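# Sharp cut levels for Bayesian fuzzy equilibria with posterior memberships, and applications to random quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who does not observe the state has a natural fuzzy preference: the membership of an action is the posterior probability that it is an improvement. We ask at which cut levels $p_1,\dots,p_n$ the resulting Bayesian abstract fuzzy economy must have an equilibrium in pure strategies. If information is absolutely continuous and agent $i$ acts in $\mathbb R^{d_i}$, we prove that an equilibrium exists whenever $\sum_i(d_i+1)(1-p_i)\le 1$. For three or more agents this condition is also necessary. With strict inequality, existence extends to a larger class of priors, on which the bound is sharp for two agents as well. We deduce a random quasi-variational inequality and a random fixed point theorem with private information and optimal constants.

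AMS Subject Classification: 91A27, 91B50, 47H10, 47H40, 49J40.

## 1. INTRODUCTION

The abstract economies of Debreu [5] were extended to non-ordered preferences by Shafer and Sonnenschein [17] and by Yannelis and Prabhakar [19]. Patriche [16] added private information and fuzzy data. In her Bayesian abstract fuzzy economy, strategies depend only on private information, and equilibrium is defined through cuts of the fuzzy constraints and preferences. The memberships and cut levels are primitives of that model, unrelated to what the agents know. Some relation is needed, however. An uninformed agent whose constraint set is $[0,1/3]$ in one state and $[2/3,1]$ in another has no feasible strategy.

We let the fuzziness come from the private information itself. In each state there is an ordinary abstract economy, whose data depend on the actions taken in that state. An agent grades a deviation by the posterior probability that it is an improvement. At level $p_i$, agent $i$ deviates only if some grade is at least $p_i$. *Which levels guarantee an equilibrium?*

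The cuts are now neither convex nor weakly continuous in the strategies, so the hypotheses of [16] fail. The recent theorems of Bhowmik and Yannelis [3] weaken continuity, but give strategies measurable with respect to the full $\sigma$-algebra. For expected utility, absolutely continuous information yields mixed equilibria (Milgrom and Weber [13], Balder [2]). Pure equilibria may fail to exist [12] and require further conditions on information [7]. Without absolute continuity, even mixed equilibria may fail to exist [18], although they do exist for certain special structures [8], [9].

The closest result is Greenberg's theorem on supermajority voting [6]. With states in place of voters, it shows that a single agent acting in $\mathbb R^d$ needs exactly $(d+1)(1-p)<1$. If types are countable, the same condition for each agent separately is enough (Remark 3). We show that with uncountably many types the conditions of the agents add up. For absolutely continuous information and $n\ge3$, every economy has an equilibrium if and only if
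$$\sum_{i=1}^n(d_i+1)(1-p_i)\le 1. \tag{1}$$
For equal dimensions and levels, one continuously distributed signal thus raises the critical level from $1-\frac1{d+1}$ to $1-\frac1{n(d+1)}$. The existence theorem needs no independence, atomlessness, transitivity or monotonicity.

The proof combines Greenberg's counting argument, the critical path theorem of Kajii and Morris [10], and random purification in the spirit of Aumann et al. [1]. Purification always leaves some dissatisfied types, and changing their actions may upset others. We avoid this by fixing the strategies in stages, so that each type is content whatever the types of later stages do. The counterexamples use chains of beliefs like those in [10]. They also use the failure of exact purification, as in [12], and an equation of Tsirelson's kind [20] (compare [14]).

Section 2 fixes notation and proves two lemmas. Section 3 contains the model, the existence theorem and its converse. Section 4 treats random quasi-variational inequalities and random fixed points. The quoted results are stated in the Appendix.

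## 2. NOTATION AND DEFINITIONS

The set of agents is $I=\{1,\dots,n\}$, with $n\ge2$. We write co and cl for convex hull and closure. Correspondences may have empty values. A correspondence $R$ has *open lower sections* if every set $\{a:y\in R(a)\}$ is open. A *fuzzy set* on $Y$ is a function $A:Y\to[0,1]$, and its *$p$-cut* is $(A)_p=\{y:A(y)\ge p\}$. For $v\in\mathbb R^d$ we put $H_v=\{g\in\mathbb R^d:\langle g,v\rangle\le0\}$.

The state space is a product $\Omega=T_0\times T_1\times\dots\times T_n$ of standard Borel spaces, with a Borel probability $\mu$. Agent $i$ observes her type $t_i$, so her private information is $\mathcal F_i=\sigma(t_i)$. The coordinate $t_0$ carries any remaining uncertainty. We write $t=(t_1,\dots,t_n)$, $\mu_i$ for the law of $t_i$, and $\mu(\cdot\mid t_i)$ for a regular conditional probability. A set $S_i\subset T_i$ is identified with the event $\{t_i\in S_i\}$.

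**Definition 1.** The prior $\mu$ is *absolutely continuous* if the law of $t$ has a density with respect to the product of its marginals.

It is *almost absolutely continuous* if there are events $E$ of probability arbitrarily close to $1$ with the following two properties:

1. There are Borel maps $c_i$ from $T_i$ into a common standard Borel space such that $c_1(t_1)=\dots=c_n(t_n)=:c$ on $E$.
2. Almost every conditional prior $\mu^c=\mu(\cdot\mid E,c)$ is absolutely continuous.

The first notion is that of [13]. The second includes priors that are absolutely continuous given a public signal. It also includes priors whose common knowledge relation is not smooth in the sense of [8]. For example, let $t_1$ be uniform on the circle $\mathbb R/\mathbb Z$, and let $t_2$ be $t_1$ or $t_1+\alpha$ with equal probability, where $\alpha$ is irrational. Deleting the states with $t_1$ in a short arc splits the types into finite chains, and we take $c$ to be the chain.

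**Definition 2.** Let $E$ and $c$ have properties 1 and 2, and let $f(c,t)$ be a jointly Borel version of the densities of the priors $\mu^c$. An event $D$ is *tame* if, for some such $E$ and $c$, we have $D\subset E$ and $f(c,t)$ is bounded on $D$.

Borel subsets of tame events are tame. An almost absolutely continuous prior has tame events of probability arbitrarily close to $1$.

**Lemma 1.** *Let $\beta$ be a finite Borel measure on $\mathbb R^d$ and let $\eta>0$. There is a finite family of Borel sets such that every $H_v$ contains a member $B$ with $\beta(H_v\setminus B)\le\eta$.*

*Proof.* This standard fact follows by induction on $d$, the case $d=0$ being trivial. For $v=0$ take $B=\mathbb R^d$. Given a unit vector $v_0$, choose $\rho>0$ with
$$\beta\{g:0<|\langle g,v_0\rangle|\le\rho|g|\}\le\eta/2.$$
If $|v-v_0|<\rho$ and $|\langle g,v_0\rangle|>\rho|g|$, then $\langle g,v\rangle$ has the sign of $\langle g,v_0\rangle$. So all these $v$ are served by the sets $\{g:\langle g,v_0\rangle<-\rho|g|\}\cup B'$, where $B'$ runs through the family for $\eta/2$ and the restriction of $\beta$ to $v_0^\perp$. Compactness of the sphere finishes the proof. $\square$

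For $\sum r_i<1$, the next lemma is a form of the critical path theorem [10]; see [15] for the potential argument. The case of equality needs an additional compactness argument.

**Lemma 2.** *Let $r_1,\dots,r_n>0$, and assume one of the following:*

*(a) $\mu$ is absolutely continuous and $\sum r_i\le1$;*

*(b) $\mu$ is almost absolutely continuous and $\sum r_i<1$.*

*Then for every $\delta>0$ there are $\eta>0$, Borel sets $S_i\subset T_i$ and a tame event $D\subset\bigcap_iS_i$ such that $\mu(D)>1-\delta$ and $\mu(D\mid t_i)\ge r_i+\eta$ for all $i$ and all $t_i\in S_i$.*

*Proof.* Take a tame event $D_0$ and numbers $q_i=r_i+\eta$. Start from $S_i=T_i$, and at each stage write $D=D_0\cap\bigcap_iS_i$. Visit the agents cyclically. When visiting $i$, remove from $S_i$ the types with $\mu(D\mid t_i)<q_i$.

The sets decrease, and their limits satisfy $\mu(D\mid t_i)\ge q_i$ on $S_i$. A removal lowers $q_i\mu(S_i)$ at least as much as it lowers $\mu(D)$. Hence at every stage, and in the limit,
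$$\sum_iq_i\mu(S_i)-\mu(D)\le\sum_iq_i-\mu(D_0). \tag{2}$$

If $\sum r_i<1$, choose $\eta$ so that $q=\sum q_i<1$. Since $\mu(S_i)\ge\mu(D)$, inequality (2) gives $(1-q)(1-\mu(D))\le1-\mu(D_0)$. It suffices to take $\mu(D_0)$ close to $1$.

Now let $\sum r_i=1$, and let $\mu$ be absolutely continuous with density $f$. For each $k$, run the process with $\eta=1/k$ and $D_0=\{f\le k\}$. By (2),
$$\sum_ir_i\,\mu(S_i\setminus D)\le n/k+\mu(f>k).$$
So there are numbers $\varepsilon_k\to0$ such that, at every stage of the $k$-th run,
$$\mu(S_1\triangle S_2)\le\mu(S_1\setminus D)+\mu(S_2\setminus D)\le\varepsilon_k.$$
An update of $S_1$ leaves $S_2$ unchanged, so it lowers $\mu(S_1)$ by at most $2\varepsilon_k$.

Let $\mathcal C$ be the $\sigma$-algebra of events that belong, up to null sets, to both $\mathcal F_1$ and $\mathcal F_2$. Conditional expectation from $L_\infty(\mu_2)$ to $L_1(\mu_1)$ is compact, because the density of $(t_1,t_2)$ is an $L_1$-limit of finite sums of products. Moreover,
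$$\|1_{S_1}-\mu(S_2\mid t_1)\|_1\le\mu(S_1\triangle S_2).$$
Therefore any sequence of pairs $(S_1,S_2)$ with $\mu(S_1\triangle S_2)\to0$ has a subsequence along which $S_1$ converges in measure to a member of $\mathcal C$.

This has two consequences. First, $\mathcal C$ is compact for convergence in measure, and hence purely atomic. Second, there are $\varepsilon_k'\to0$ such that $S_1$ stays within $\varepsilon_k'$ of $\mathcal C$ throughout the $k$-th run.

Fix an atom $K$ of $\mathcal C$. The number $\mu(S_1\cap K)$ starts at $\mu(K)$, moves in steps of at most $2\varepsilon_k$, and is always within $\varepsilon_k'$ of $0$ or of $\mu(K)$. For large $k$ it therefore never falls below $\mu(K)-\varepsilon_k'$. This holds for every atom, so the final values of $\mu(S_1)$, and hence of $\mu(D)$, tend to $1$. $\square$

## 3. EQUILIBRIUM IN BAYESIAN ABSTRACT ECONOMIES WITH POSTERIOR MEMBERSHIPS

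### 3.1 THE MODEL

Agent $i$ has an action set $X_i\subset\mathbb R^{d_i}$, where $d_i\ge1$. Put $X=\prod_iX_i$. A *strategy* is a Borel map $x_i:T_i\to X_i$. The set of strategy profiles is $L_X$, and $x(\omega)=(x_i(t_i))_{i\in I}$.

**Definition 3.** A *Bayesian abstract economy with posterior memberships* is a family $G=\{(\Omega,\mu),(X_i,A_i,P_i,p_i)_{i\in I}\}$, where

(1) $A_i:\Omega\times X\to2^{\mathbb R^{d_i}}$ is the constraint correspondence of agent $i$;

(2) $P_i:\Omega\times X\to2^{\mathbb R^{d_i}}$ is her preference correspondence;

(3) $p_i\in(0,1)$ is her cut level.

An *improvement* is a feasible action that is preferred to the current one or replaces an infeasible one. The set of improvements is
$$Q_i(\omega,a)=\begin{cases}A_i(\omega,a)\cap P_i(\omega,a)&\text{if }a_i\in\operatorname{cl}A_i(\omega,a),\\ A_i(\omega,a)&\text{otherwise.}\end{cases}$$
Each $R_i\in\{A_i,P_i,Q_i\}$ defines a random fuzzy mapping, known to agent $i$, by
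$$\widetilde R_i(\omega,x)(y)=\mu\big(\{\omega':y\in R_i(\omega',x(\omega'))\}\mid t_i\big),\qquad y\in X_i.$$

**Definition 4.** A *Bayesian fuzzy equilibrium* of $G$ is a profile $x\in L_X$ such that $(\widetilde Q_i(\omega,x))_{p_i}=\emptyset$ $\mu$-a.e. for every $i$.

**Remark 1.** Without constraints, that is, when $A_i\equiv\mathbb R^{d_i}$, this is exactly the equilibrium of [16] for the fuzzy preferences $\widetilde P_i$. If all agents observe the state and $A_i$ always meets $X_i$, it reduces to the usual conditions $x_i\in\operatorname{cl}A_i$ and $X_i\cap A_i\cap P_i=\emptyset$.

**Remark 2.** In general, an equilibrium has the following two properties, both immediate from the definition of $Q_i$. If $(\widetilde A_i)_\alpha\neq\emptyset$, then $x_i\in\operatorname{cl}A_i$ with posterior probability greater than $\alpha-p_i$. If $\alpha+\alpha'\ge1+p_i$, then $(\widetilde A_i)_\alpha\cap(\widetilde P_i)_{\alpha'}=\emptyset$.

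From now on we put
$$r_i=(d_i+1)(1-p_i).$$

### 3.2 EXISTENCE OF THE EQUILIBRIUM

**Theorem 1.** *An economy $G$ satisfying A.1)–A.5) has a Bayesian fuzzy equilibrium.*

*For each $i\in I$:*

*A.1) $X_i$ is nonempty, compact and convex.*

*A.2) (a) $A_i$ has a Borel graph and open convex values;*

*(b) for each $\omega$, $A_i(\omega,\cdot)$ has open lower sections;*

*(c) for each $\omega$, the set $\{a\in X:a_i\in\operatorname{cl}A_i(\omega,a)\}$ is closed.*

*A.3) (a) $P_i$ has a Borel graph and open convex values;*

*(b) for each $\omega$, $P_i(\omega,\cdot)$ has open lower sections.*

*A.4) $a_i\notin A_i(\omega,a)\cap P_i(\omega,a)$ for all $(\omega,a)$.*

*For the prior and the levels:*

*A.5) Either $\mu$ is absolutely continuous and $\sum r_i\le1$, or $\mu$ is almost absolutely continuous and $\sum r_i<1$.*

Let
$$B_i(x,y)=\{\omega:y\notin Q_i(\omega,x(\omega))\}$$
be the event that $y$ is not an improvement. We need $\mu(B_i(x,y)\mid t_i)>1-p_i$ for all $y\in X_i$.

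Since $Q_i$ has open values, Fatou's lemma shows that the mass of $B_i(x,y)$ under any finite measure is upper semicontinuous in $y$. The same holds for $H_v$ as a function of $v$. The non-strict lower bounds below therefore need only be checked for $y$ in a countable dense subset of $X_i$. We use this without further mention for measurability and for exceptional null sets.

The main step extends a partly defined profile.

**Lemma 3.** *Assume A.1)–A.4). Let $D$ be tame, let $x_i^0:F_i\to X_i$ be Borel maps on Borel sets $F_i\subset T_i$, and let $\eta>0$. There are a profile $x$ extending $x^0$ and Borel sets $N_i\subset T_i\setminus F_i$ with $\mu(D\cap N_i)\le\eta$ such that*
$$\mu\Big(\big(B_i(x,y)\cap D\big)\setminus\bigcup_jN_j\ \Big|\ t_i\Big)\ge\frac{\mu(D\mid t_i)}{d_i+1}-\eta \tag{3}$$
*for every $i$, almost every $t_i\notin F_i\cup N_i$ and all $y\in X_i$.*

*Proof.* **Step 1: separating vectors.** The set $Q_i(\omega,a)$ is open and convex and does not contain $a_i$. The correspondence $Q_i(\omega,\cdot)$ has open lower sections, because
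$$\{a:y\in Q_i\}=\{a:y\in A_i\cap P_i\}\cup\{a:y\in A_i,\ a_i\notin\operatorname{cl}A_i\}.$$
The graph of $Q_i$ is Borel, since the condition $a_i\in\operatorname{cl}A_i$ can be tested with the rational points of $A_i$. Define
$$\Gamma_i(\omega,a)=\operatorname{co}\{g:|g|=1,\ \langle g,y-a_i\rangle\ge0\text{ for all }y\in Q_i(\omega,a)\}.$$

By separation, $\Gamma_i$ has nonempty compact convex values in the unit ball. The open lower sections of $Q_i$ and Carathéodory's theorem show that $\Gamma_i(\omega,\cdot)$ has a closed graph. Rational $y$ suffice in the definition, so by Theorem C the correspondence $\Gamma_i$ has a Borel graph and a Borel selection $g_i^0$. Since $Q_i(\omega,a)$ is open,
$$y\in Q_i(\omega,a)\ \Longrightarrow\ \Gamma_i(\omega,a)\cap H_{y-a_i}=\emptyset. \tag{4}$$

We approximate $\Gamma_i$ by Cellina's method. Cover $X$ by finitely many open balls of radius $1/m$ with centres $a^l\in X$. Take a subordinate continuous partition of unity $(\varphi_l)$ and set
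$$g_i^m(\omega,a)=\sum_l\varphi_l(a)\,g_i^0(\omega,a^l).$$
Let $\delta_i(\omega,a,g)$ be the distance from $(a,g)$ to the graph of $\Gamma_i(\omega,\cdot)$. It is Borel in $\omega$ and continuous in $(a,g)$. Since $\Gamma_i(\omega,\cdot)$ is upper semicontinuous with convex values and $X$ is compact,
$$\sup_{a\in X}\delta_i(\omega,a,g_i^m(\omega,a))\to0\quad\text{for each }\omega. \tag{5}$$

In Steps 2–4 we assume that $\mu$ itself is absolutely continuous, with density at most $M$ on $D$. Put $\nu=\mu(D\cap\cdot)$ and $\nu^{t_i}=\mu(D\cap\cdot\mid t_i)$. For almost every $t_i$ and each $j\ne i$, the marginal of $\nu^{t_i}$ on $T_j$ is at most $M\mu_j$.

**Step 2: finite information.** Choose refining finite Borel partitions $\Pi_i^m$ of $T_i\setminus F_i$ that generate its Borel sets. Fix $m$, and treat each cell $Z\in\Pi_i^m$ as a player who chooses $z_Z\in X_i$. These choices and $x^0$ determine a profile $x^z$. Give the player $Z$ the preference
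$$R_Z(z)=\Big\{y\in X_i:\ \nu\big(t_i\in Z,\ g_i^m(\omega,x^z(\omega))\in H_{y-z_Z}\big)<\frac{\nu(t_i\in Z)}{d_i+1}\Big\}.$$
It has open lower sections by Fatou's lemma.

We claim that $z_Z\notin\operatorname{co}R_Z(z)$. Otherwise $z_Z$ is a convex combination of points $y_0,\dots,y_{d_i}\in R_Z(z)$. The corresponding $d_i+1$ events have total mass less than $\nu(t_i\in Z)$. At some state, then, $\langle g_i^m,y_l-z_Z\rangle>0$ for every $l$, which is impossible.

Theorem A now gives $z$ with every $R_Z(z)$ empty. Call the resulting profile $x^m$.

**Step 3: a mixed limit.** By Theorem B, pass to a subsequence along which each $x_i^m$ converges to a kernel $\sigma_i(da_i\mid t_i)$ over $(T_i,\mu_i)$. We may also assume that $\big(x^m(\omega),(g_i^m(\omega,x^m(\omega)))_i\big)$ converges to a kernel over $(\Omega,\nu)$. Let $\pi$ be the resulting measure on triples $(\omega,a,g)$.

We take $\sigma_i$ to be the point mass at $x_i^0$ on $F_i$. At each atom of $\mu_i$ it is a weak limit of point masses, so it is a point mass there too.

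The $(\omega,a)$-marginal of $\pi$ is $\nu(d\omega)\prod_j\sigma_j(da_j\mid t_j)$. To see this, let $h$ be bounded and Borel, and let $\varphi_j\in C(X_j)$. By absolute continuity,
$$\int h(\omega)\prod_j\varphi_j(x_j^m)\,d\nu=\int\bar h(t)\prod_j\varphi_j(x_j^m)\,d(\mu_1\otimes\dots\otimes\mu_n)$$
for an integrable $\bar h$ that does not depend on $m$. The right side has the required limit when $\bar h$ is a product of functions of one variable. Finite sums of such products are dense in $L_1$, which proves the assertion.

Let $\chi_i(\cdot\mid\omega,a)$ be the conditional law of $g_i$ under $\pi$. By (5), $\int\delta_i\,d\pi=0$. After using $g_i^0$ to change $\chi_i$ on a null set, we may assume that $\chi_i(\cdot\mid\omega,a)$ is carried by $\Gamma_i(\omega,a)$ for *every* $(\omega,a)$. Define measures on $\mathbb R^{d_i}$ by
$$\beta_{t_i,a_i}=\iint\chi_i(\cdot\mid\omega,a)\prod_{j\ne i}\sigma_j(da_j\mid t_j)\,\nu^{t_i}(d\omega).$$

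Fix a cell $Z$ of one of agent $i$'s partitions, a continuous $\varphi\ge0$ on $X_i$, and $y\in X_i$. Consider the function
$$1_Z(t_i)\,\varphi(a_i)\Big(1_{H_{y-a_i}}(g_i)-\frac1{d_i+1}\Big).$$
For all large $m$, its $\nu$-integral along $(x^m,g^m)$ is nonnegative, as we see by summing the conclusion of Step 2 over the subcells of $Z$. The function is bounded and upper semicontinuous in $(a,g)$. By the portmanteau theorem, its $\pi$-integral is nonnegative too. Since $Z$ and $\varphi$ are arbitrary,
$$\beta_{t_i,a_i}(H_{y-a_i})\ge\frac{\mu(D\mid t_i)}{d_i+1}\quad\text{for all }y\in X_i, \tag{6}$$
for $\mu_i(dt_i)\sigma_i(da_i\mid t_i)$-almost every $(t_i,a_i)$ with $t_i\notin F_i$.

**Step 4: purification.** Choose Borel maps $\xi_j:T_j\times[0,1]\to X_j$ such that $\xi_j(t_j,\cdot)$ sends Lebesgue measure to $\sigma_j(\cdot\mid t_j)$. Take $\xi_j(t_j,\cdot)$ constant at the atoms of $\mu_j$.

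For a given $m$, attach independent uniform variables $U_Z$ to the cells of all the partitions $\Pi_j^m$. Define a random profile by $x_j=x_j^0$ on $F_j$ and $x_j(t_j)=\xi_j(t_j,U_Z)$ for $t_j\in Z$. Put
$$\widehat\beta_{t_i}=\int\chi_i(\cdot\mid\omega,x(\omega))\,\nu^{t_i}(d\omega).$$

Fix $t_i$ and condition on agent $i$'s variables. This fixes $a_i=x_i(t_i)$. For each Borel set $B$, the expectation of $\widehat\beta_{t_i}(B)$ is then $\beta_{t_i,a_i}(B)$.

Let $\mu_j'$ be the atomless part of $\mu_j$. Changing one variable $U_Z$ of an agent $j\neq i$ changes $\widehat\beta_{t_i}(B)$ by at most $M\mu_j'(Z)$. By Theorem D,
$$\operatorname{Var}\widehat\beta_{t_i}(B)\le M^2\sum_{j\ne i}\max_{Z\in\Pi_j^m}\mu_j'(Z).$$
This tends to $0$, because the partitions refine and separate points.

Let $N_i$ be the set of $t_i\notin F_i$ such that
$$\widehat\beta_{t_i}(H_{y-x_i(t_i)})<\frac{\mu(D\mid t_i)}{d_i+1}-\frac\eta2\quad\text{for some }y\in X_i.$$
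Suppose that $(t_i,a_i)$ satisfies (6). Apply Lemma 1 to $\beta_{t_i,a_i}$ with $\eta/4$, and apply Chebyshev's inequality to each of the finitely many sets it provides. This shows that the conditional probability of $t_i\in N_i$ tends to $0$ as $m\to\infty$.

By Fubini's theorem and dominated convergence, the expectation of $\sum_i\mu_i(N_i)$ tends to $0$. Fix $m$ and a realization for which
$$\sum_i\mu_i(N_i)\le\min\{\eta,\eta/(2M)\}.$$
By (4), $\nu^{t_i}(B_i(x,y))\ge\widehat\beta_{t_i}(H_{y-x_i(t_i)})$. For $t_i\notin N_i$, deleting $\bigcup_jN_j$ removes $\nu^{t_i}$-mass at most $\eta/2$. This proves (3).

**Step 5: a general tame event.** Let $E$ and $c$ be as in Definition 2. For almost every $c$, the case just proved applies to $\mu^c$ and $D$. It gives pairs $(x_i^c,N_i^c)$, which we must choose measurably in $c$.

For each $i$, fix a generating sequence of refining finite partitions of $T_i$. Consider the maps $T_i\to X_i\times\{0,1\}$ that are constant on the cells of one of these partitions and take values in a fixed countable dense set. They form a countable family. Under any probability on $T_i$, every Borel map into $X_i\times\{0,1\}$ is the almost everywhere limit of a sequence from this family.

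We can therefore code $(x_i,1_{N_i})$ by a point of $\mathbb N^{\mathbb N}$, using a fixed default value where the sequence diverges. The decoded map is jointly Borel in the code and the type.

The pairs $(c,\text{codes})$ whose decoded maps satisfy the lemma for $\mu^c$, up to null sets, form a Borel set. Indeed, this is expressed by countably many conditions on integrals of jointly Borel functions against Borel kernels. Almost all sections of this set are nonempty. Theorem C gives a selection, which we may take to be Borel after discarding a null set. Let type $t_i$ use the code selected at $c_i(t_i)$.

On $E$, the signal $c$ is a function of $t_i$. Hence, almost everywhere on $\{\mu(E\mid t_i)>0\}$,
$$\mu(E\cap\cdot\mid t_i)=\mu(E\mid t_i)\,\mu^{c_i(t_i)}(\cdot\mid t_i).$$
Multiplying (3) for $\mu^c$ by $\mu(E\mid t_i)\le1$ gives (3) for $\mu$. When $\mu(E\mid t_i)=0$, inequality (3) is trivial. Integration over $c$ gives $\mu(D\cap N_i)\le\eta$.

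Finally, reset $x_i=x_i^0$ on $F_i$ and remove $F_i$ from $N_i$. Inside $E$ this affects only a null set. $\square$

*Proof of Theorem 1.* We define the strategies on increasing sets $F_i^k$, starting with $F_i^0=\emptyset$. An action, once assigned, is never changed.

At stage $k$, take $D$, $S_i$ and $\eta$ from Lemma 2 with $\delta=1/k$. Apply Lemma 3 to $D$ and the strategies already defined on the sets $F_i^{k-1}$. Use an error $\eta'$ smaller than $1/k$ and than every $\eta/(d_i+1)$. Retain the resulting strategies only on
$$F_i^k=F_i^{k-1}\cup(S_i\setminus N_i).$$
Then $\mu_i(F_i^k)\ge\mu(D\setminus N_i)\ge1-2/k$. So the process defines a profile almost everywhere. Extend it by constants to $x^*\in L_X$.

Consider the event $D\setminus\bigcup_jN_j$ of stage $k$. It is contained in $\bigcap_jF_j^k$, so on this event the profile of stage $k$ agrees with $x^*$. By (3), for almost every $t_i\in F_i^k\setminus F_i^{k-1}$ and all $y\in X_i$,
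$$\mu(B_i(x^*,y)\mid t_i)\ge\frac{r_i+\eta}{d_i+1}-\eta'>1-p_i.$$
Thus $x^*$ is a Bayesian fuzzy equilibrium. $\square$

**Remark 3.** If $T_1,\dots,T_n$ are countable, A.5) can be replaced by $\max_ir_i<1$. Treat each type of positive probability as a player with preference
$$\{y\in X_i:\widetilde Q_i(\omega,x)(y)>d_i/(d_i+1)\}.$$
Lower sections are open by Fatou's lemma. Any $d_i+1$ preferred actions lie in a common value of $Q_i$, so the current action is not in their convex hull. Theorem A then gives an equilibrium. This is Greenberg's argument [6].

### 3.3 SHARPNESS OF THE CUT LEVELS

**Theorem 2.** *Let $d_i\ge1$ and $p_i\in(0,1)$ satisfy $\sum r_i>1$. There is an economy satisfying A.1)–A.4) that has no Bayesian fuzzy equilibrium and has the following properties:*

*(a) there are no constraints, and preferences come from bounded utilities that are continuous in the action profile and concave in the agent's own action;*

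*(b) if $n\ge3$, the prior is absolutely continuous, and at most one agent has uncountably many types;*

*(c) if $n=2$, the prior is almost absolutely continuous.*

*In particular, for $n\ge3$, condition (1) is necessary and sufficient for all economies satisfying A.1)–A.4) with absolutely continuous priors to have an equilibrium.*

In all the examples, $X_i$ is the simplex with vertices $e_0=0,e_1,\dots,e_{d_i}$. Agent $i$'s utility from $y$ is
$$-w_i\,|y-z_i|^2.$$
The *weight* $w_i\in[0,1]$ and the *ideal point* $z_i\in X_i$ are Borel functions of $(\omega,a_{-i})$, and $w_i$ and $w_iz_i$ are continuous in $a_{-i}$. Let $P_i(\omega,a)$ be the set of $y\in\mathbb R^{d_i}$ with higher utility than $a_i$. Then A.1)–A.4) hold. The weight is $1$ unless stated otherwise.

The state includes unobserved labels $\ell_i$, uniform on $\{0,\dots,d_i\}$ and independent of everything else. We call agent $i$ a *speaker* in those states where the construction assigns her the ideal point $e_{\ell_i}$. A speaker's preference ignores the other agents. The next lemma shows that such states can have posterior probability as large as $r_i$ without affecting her action.

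**Lemma 4.** *Let the equilibrium condition hold at $t_i$, and let $J\subset[0,1]$ be a nonempty compact interval. Suppose that, given $t_i$, agent $i$ is a speaker with probability $b$. Suppose also that, outside this event and another of probability at most $\kappa$, we have $w_i>0$ and $z_i\in Je_1$. If*
$$\frac b{d_i+1}+\kappa\le1-p_i,$$
*then $x_i(t_i)\in Je_1$. In particular, this holds when $b\le r_i$ and $\kappa=0$.*

*Proof.* Let $Y_l=\operatorname{co}(Je_1\cup\{e_m:m\ne l\})$. Suppose that $x_i(t_i)\notin Y_l$. Its projection onto $Y_l$ is strictly closer to every point of $Y_l$. The projection is therefore preferred with probability at least $1-\kappa-b/(d_i+1)\ge p_i$, a contradiction.

Hence $x_i(t_i)\in Y_l$ for every $l$. So each barycentric coordinate of $x_i(t_i)$ is at most the maximum of that coordinate on $Je_1$. The coordinates with $l\ge2$ vanish, and those with $l=0,1$ place $x_i(t_i)$ in $Je_1$. $\square$

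*Proof of Theorem 2.* Suppose first that some $r_i\ge1$. Let all agents be uninformed speakers. Any action of agent $i$ lies outside some facet of $X_i$. Its projection onto that facet is preferred with probability at least $d_i/(d_i+1)\ge p_i$, so there is no equilibrium.

From now on all $r_i<1$. Put $R=\sum r_i>1$. Let $i(m)\in I$ be congruent to $m$ modulo $n$, and let $\Lambda(u)=\operatorname{dist}(u,2\mathbb Z)$.

**The case $n\ge3$.** We build a sequence of increasingly unlikely tests, at least one of which detects any given pure strategy of agent 2. Chains of types carry the result back to agent 2.

Set $\lambda=R^{1/(n-1)}>1$, $\gamma=1-p_2$ and $\kappa=(1-p_1)/2$. Put
$$v_1=\lambda^n,\qquad v_m=r_{i(m)}\lambda^m\quad(m\ge2).$$
Choose a multiple $N$ of $n$ so large that $v_1/(\gamma v_N)\le r_1/2$.

Let $(h_k)$ be a sequence of step functions that is dense, for convergence in measure, among the Borel maps $[0,1]\to[0,1]$. Let $\phi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\kappa/4]$ and to $0$ on $[\kappa/3,\infty)$.

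If $\theta$ is uniform on any fixed interval, the law of $\Lambda(\theta/s)$ tends to the uniform law on $[0,1]$ as $s\downarrow0$. So we can choose $1\ge\varepsilon_1>\varepsilon_2>\dots\to0$ such that
$$\operatorname{Leb}\{\theta\in[0,1]:\phi(|\Lambda(\theta/s)-h_k(\theta)|)>0\}\le\kappa\quad\text{for }0<s\le\varepsilon_k. \tag{7}$$

Each pair $(k,m)$ with $k\ge1$ and $1\le m\le N$ is a type of agent $i(m)$. Agent 2 also has the types $\theta\in[0,1]$. Every agent has an idle type, whose weight is $0$.

Nature draws a *scene* $[k,m]$ with probability proportional to $\gamma^kv_m$, and independently a uniform $\theta\in[0,1]$. In scene $[k,m]$, agent $i(m)$ has type $(k,m)$ and is the speaker. Let $s$ be the first coordinate of her action. The other agents are as follows, and those not mentioned are idle.

- In scene $[k,m]$ with $m<N$, the types $(k,m')$ with $m<m'\le\min\{m+n-1,N\}$ are present. Each has ideal point $se_1$.
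- In scene $[k+1,N]$, agent 2 has type $\theta$ and weight $0$. Agent 1 has type $(k,1)$ and ideal point
$$\max\big\{\varepsilon_k\,\phi(|u-h_k(\theta)|),\ \min\{s,\varepsilon_{k+1}\}\big\}\,e_1,$$
where $u$ is the first coordinate of agent 2's action.
- In scene $[1,N]$, agent 2 has type $\theta$, weight $s$ and ideal point $\Lambda(\theta/s)e_1$. The ideal point is $0$ when $s=0$.

In the last two cases the speaker is agent $n$, who differs from agents 1 and 2. Only agent 2 has uncountably many types, so the prior is absolutely continuous.

We next bound the posterior probability of being the speaker.

- For $2\le m\le n$, type $(k,m)$ is present in scene $[k,1]$. So this probability is at most $v_m/v_1\le r_{i(m)}$.
- For $m>n$, type $(k,m)$ is present in scenes $[k,m-n+1],\dots,[k,m]$. Since $v_{m-n+1}+\dots+v_m\ge R\lambda^{m-n+1}=\lambda^m$, the probability is again at most $r_{i(m)}$.
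- For type $(k,1)$, it is at most $v_1/(\gamma v_N)\le r_1/2$. So Lemma 4 allows this type an exceptional event of probability $\kappa$.

Finally, type $\theta$ assigns probability $1-\gamma=p_2$ to scene $[1,N]$.

Suppose that there is an equilibrium, and let $u(\theta)$ be the first coordinate of the action of type $\theta$. By Lemma 4, type $(k,1)$ plays $s_ke_1$ for some $s_k\in[0,\varepsilon_k]$. By induction on $m$, the same lemma shows that every type $(k,m)$ plays $s_ke_1$. When type $(k,1)$ is not the speaker, its ideal point is therefore
$$\max\{\varepsilon_k\,\phi(|u(\theta)-h_k(\theta)|),\ s_{k+1}\}\,e_1. \tag{8}$$
Lemma 4 with $J=[s_{k+1},\varepsilon_k]$ gives $s_k\ge s_{k+1}$.

For some $k$ we have $|u-h_k|\le\kappa/4$ outside a set of measure at most $\kappa$. For this $k$, formula (8) and Lemma 4 give $s_k=\varepsilon_k$. Hence $s_1>0$. Lemma 4, applied to the types $\theta$ with $b=0$ and exceptional probability $\gamma$, now gives $u(\theta)=\Lambda(\theta/s_1)$ almost everywhere.

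We show by induction that $s_k=s_1$ for all $k$. If $s_k=s_1$, then $0<s_1\le\varepsilon_k$. By (7), the point (8) equals $s_{k+1}e_1$ outside a set of $\theta$ of measure at most $\kappa$. Lemma 4 gives $s_k=s_{k+1}$.

Thus $0<s_1\le\varepsilon_k$ for every $k$, which contradicts $\varepsilon_k\to0$.

**The case $n=2$.** Nature draws an integer $K\ge1$, with $\Pr(K=k)$ proportional to $r_{i(k)}R^{-k}$. It also draws variables $\theta_k$, uniform on $\{2j/4^k:0\le j<4^k\}$. All these draws are independent. For $k\ge0$, let
$$\tau_k=(k,\theta_{k+1},\theta_{k+2},\dots)$$
be a type of agent $i(k)$.

When $K=k$, the two types are $\tau_k$ and $\tau_{k-1}$. The holder of $\tau_k$ is the speaker. The holder of $\tau_{k-1}$ has ideal point $\Lambda(2s+\theta_k)e_1$, where $s$ is the first coordinate of the speaker's action.

On $E=\{K\le m\}$, both agents know $c=(\theta_{m+1},\theta_{m+2},\dots)$. Given $E$ and $c$, there are finitely many type profiles. So the prior is almost absolutely continuous.

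Type $\tau_0$ never speaks. For $k\ge1$, type $\tau_k$ speaks with probability
$$\frac{r_{i(k)}}{r_{i(k)}+r_{i(k+1)}/R}\le r_{i(k)}.$$
In an equilibrium, let $s_k$ be the first coordinate of the action of $\tau_k$. It is a function of $\theta_{k+1},\theta_{k+2},\dots$, and Lemma 4 gives
$$s_{k-1}=\Lambda(2s_k+\theta_k)\quad\text{almost surely.}$$

Each map $s\mapsto\Lambda(2s+\theta)$ is $2$-Lipschitz and preserves Lebesgue measure on $[0,1]$. Hence $s_0=\Psi_k(\Lambda(2s_k+\theta_k))$, where $\Psi_k$ depends only on $\theta_1,\dots,\theta_{k-1}$, is $2^{k-1}$-Lipschitz and preserves Lebesgue measure.

Let $q\in\{1,2\}$, and fix all $\theta_j$ with $j\neq k$. The average of $s_0^q$ over $\theta_k$ is a Riemann average of mesh $2\cdot4^{-k}$ for a $2$-periodic, $q2^{k-1}$-Lipschitz function with mean $1/(q+1)$. Therefore
$$\Big|\mathbb E[s_0^q\mid\theta_1,\dots,\theta_{k-1}]-\frac1{q+1}\Big|\le q\,2^{-k}.$$
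Martingale convergence gives $s_0=1/2$ and $s_0^2=1/3$ almost surely, a contradiction. $\square$

**Remark 4.** Three cases are not decided here: priors that are not almost absolutely continuous, the equality $\sum r_i=1$ for almost absolutely continuous priors, and the necessity of (1) for two agents with an absolutely continuous prior.

## 4. RANDOM QUASI-VARIATIONAL INEQUALITIES

An agent who does not observe the state cannot in general satisfy a random inequality almost surely. Theorem 1 gives the posterior probability that can be guaranteed. The operators need not be monotone.

**Theorem 3.** *Assume A.1), A.2) and A.5). For each $i\in I$, let $G_i:\Omega\times X\to2^{\mathbb R^{d_i}}$ satisfy:*

*(a) $G_i$ has a Borel graph and nonempty compact values;*

*(b) $G_i(\omega,\cdot)$ is upper semicontinuous for each $\omega$.*

*Then there is $x\in L_X$ with the following property. For every $i$, almost every $t_i$ and every $y\in X_i$, the relations*

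*i) $x_i(t_i)\in\operatorname{cl}A_i(\omega,x(\omega))$,*

*ii) $\min_{u\in G_i(\omega,x(\omega))}\langle u,x_i(t_i)-y\rangle\le0$*

*hold together with posterior probability greater than $\mu\big(y\in A_i(\omega,x(\omega))\mid t_i\big)-p_i$.*

*Proof.* Put
$$P_i(\omega,a)=\{y:\langle u,a_i-y\rangle>0\text{ for all }u\in G_i(\omega,a)\}.$$
These sets are open and convex and do not contain $a_i$. Lower sections are open by (b), and the graph is Borel by Theorem C. Let $x$ be an equilibrium given by Theorem 1.

If $y\in A_i$ and either i) or ii) fails, then $y\in Q_i$. This event has posterior probability less than $p_i$, which proves the claim. $\square$

A random fixed point theorem follows.

**Theorem 4.** *Assume A.1) and A.5). For each $i\in I$, let $\Phi_i:\Omega\times X\to2^{X_i}$ satisfy:*

*(a) $\Phi_i$ has a Borel graph and nonempty compact convex values;*

*(b) $\Phi_i(\omega,\cdot)$ is upper semicontinuous for each $\omega$.*

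*Then there is $x\in L_X$ such that, for every $i$, almost every $t_i$ and every closed half-space $H$ containing $x_i(t_i)$,*
$$\mu\big(\Phi_i(\omega,x(\omega))\cap H\ne\emptyset\mid t_i\big)>1-p_i.$$

*Proof.* Let $X_i'$ be a closed ball containing $X_i$ in its interior, and let $\operatorname{pr}$ be the projection onto $X$. Apply Theorem 3 on $\prod_iX_i'$, without constraints, to
$$G_i(\omega,a)=a_i-\Phi_i(\omega,\operatorname{pr}a).$$
For each $y\in X_i'$, with posterior probability greater than $1-p_i$, some $z\in\Phi_i(\omega,\operatorname{pr}x(\omega))$ satisfies $\langle x_i-z,x_i-y\rangle\le0$.

If $x_i\notin X_i$, take $y$ to be its projection onto $X_i$. This inner product is then positive for all $z\in X_i$, a contradiction. So $x_i\in X_i$, and $y-x_i$ can have any direction. The conclusion follows. $\square$

When all agents observe the state, separation turns this conclusion into $x_i\in\Phi_i(\omega,x(\omega))$, the usual random Kakutani theorem.

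**Remark 5.** Theorems 3 and 4 fail when $\sum r_i>1$, for the priors of Theorem 2 and single-valued continuous maps. In those examples take $G_i=\{w_i(a_i-z_i)\}$ and $\Phi_i=\{a_i+w_i(z_i-a_i)\}$. Either conclusion gives, for every $y$, the inequality $w_i\langle z_i-x_i,y-x_i\rangle\le0$ with posterior probability greater than $1-p_i$. This inequality implies $y\notin P_i$, so $x$ would be an equilibrium.

Taking $d_i=1$ and $p_i=1-\frac1{2n}$ gives the following statement about quantiles of best responses.

**Corollary 1.** *Let $\mu$ be absolutely continuous, and let $b_i:\Omega\times[0,1]^n\to[0,1]$ be Borel and continuous in the actions. There are strategies $x_i:T_i\to[0,1]$ such that, for every $i$ and almost every $t_i$,*
$$\mu\big(b_i(\omega,x(\omega))\le x_i(t_i)\mid t_i\big)>\frac1{2n},\qquad \mu\big(b_i(\omega,x(\omega))\ge x_i(t_i)\mid t_i\big)>\frac1{2n}.$$
*For $n\ge3$, the constant $\frac1{2n}$ cannot be replaced by any larger number.*

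## 5. APPENDIX

We state the quoted results in the forms used above.

**Theorem A** (Yannelis and Prabhakar [19, Theorem 6.1], without constraints). *Let $Y=\prod_jY_j$ be a countable product of nonempty compact convex subsets of Euclidean spaces. Let $R_j:Y\to2^{Y_j}$ have open lower sections, and suppose that $z_j\notin\operatorname{co}R_j(z)$ for all $z$ and $j$. Then there is $z\in Y$ with $R_j(z)=\emptyset$ for every $j$.*

**Theorem B** (compactness of Young measures; see [2]). *Let $\nu$ be a finite measure on a standard Borel space $W$, let $K$ be a compact metric space, and let $z_m:W\to K$ be Borel maps. There are a subsequence and a probability kernel $\sigma$ such that*
$$\int\psi(w,z_m(w))\,\nu(dw)\to\iint\psi(w,z)\,\sigma(dz\mid w)\,\nu(dw)$$
*for every bounded Borel $\psi$ that is continuous in its second variable.*

**Theorem C** (measurable selection; [11, Theorems 18.1 and 28.8]). *Let $W$ be standard Borel, let $Y$ be Polish, and let $B\subset W\times Y$ be Borel. Then $B$ has a universally measurable selection on its projection to $W$. If all sections $B_w$ are compact, then $w\mapsto B_w$ is a Borel map into the space of compact subsets of $Y$. In that case the projection is Borel, and the selection can be taken Borel.*

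**Theorem D** (Efron–Stein; [4, Corollary 3.2]). *Let $V$ be a measurable function of finitely many independent random variables. If changing the $l$-th variable changes $V$ by at most $c_l$, then $\operatorname{Var}V\le\frac14\sum_lc_l^2$.*
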